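# The Convex Simplex Method Can Take Exponentially Many Steps Without a Pivot

Claude

*Autonomous unpublished manuscript*

When Zangwill's convex simplex method considers decreasing a variable, it multiplies the relative cost by the value of the variable. We determine the worst-case price of this weighting. For any $\kappa>1$ we construct quadratic programs on the $n$-cube, with condition number at most $\kappa$ and an interior optimum, on which the method never pivots and yet needs $2^{\Omega(n)}$ iterations per digit of accuracy in the long run. For every $\alpha<1$, similar programs in $O(\log 1/\epsilon)$ variables require $\epsilon^{-\alpha}$ iterations to reach accuracy $\epsilon$. Both the exponent and the dimension are best possible within a normalized class of smooth, strongly convex, pivot-free problems on the cube. For this class, with $\kappa>1$ fixed, the worst-case iteration count is $\epsilon^{-o(1)}$ if $n=o(\log 1/\epsilon)$, and is $\epsilon^{-1+o(1)}$ if $\log(1/\epsilon)\ll n\le\epsilon^{-o(1)}$.

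## Background

The convex simplex method, abbreviated CSM, was introduced by Zangwill [12]. He proved its convergence under a boundedness assumption and an anti-cycling assumption, but gave no rate. In his Remark a) he compares two criteria for choosing a variable to decrease. One takes the largest relative cost $c_i$ among the positive variables, and the other takes the largest product $c_ix_i$. He adopts the product, chiefly because it passes to the limit in his proof. This paper asks how far his convergence theorem can be made quantitative.

There is reason to expect a good rate. Between pivots the CSM is a greedy coordinate descent method in the non-basic variables, which is also the textbook view of it [6]. Coordinate descent converges linearly under broad hypotheses (Luo and Tseng [7]). With $n$ variables and condition number $\kappa$, the Gauss–Southwell rule needs $O(n\kappa\log 1/\epsilon)$ iterations. Refined forms of this bound were proved by Nutini et al. [8] and, for box constraints, by Karimireddy et al. [4]. Beck [1] and Ramesh et al. [9] obtain rates for related greedy rules under one equality constraint. None of these rate theorems concerns Zangwill's product criterion.

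The closest lower bounds known to us are of two kinds. Those for coordinate descent, such as Stich, Raj and Jaggi's [10] for the greedy rule and Sun and Ye's [11] for the cyclic rule, exhibit losses polynomial in $n$. Those for pivoting methods are exponential, but they work by forcing a long walk through faces of a polytope. Examples are the programs of Klee and Minty [5], which the CSM inherits from the linear simplex method, and those of De Loera, Haddock and Rademacher [2] for Wolfe's nearest-point method.

Our examples have neither a long walk nor poor conditioning. The tableau never changes, no line search stops at a bound, and the Hessian is as close to the identity as desired. The weighting alone causes the delay. We also prove upper bounds showing that, without pivots, the examples are essentially the worst possible.

## Overview of the Argument

The variables are arranged in layers, and their optimal values shrink by a factor $r$ from each layer to the next. Near the optimum, therefore, the CSM will decrease a variable of layer $\ell$ only when layers $1,\dots,\ell-1$ are very accurately optimized. The decrease disturbs layer $\ell-1$, which must be repaired before layer $\ell$ is decreased again. Each decrease made during the repair disturbs layer $\ell-2$, and so on. Recursion of this general kind is familiar from [5] and from Johnson's example for Dijkstra's algorithm with negative arc lengths [3].

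Two devices make it work here. First, the variables come in pairs, and the layers interact only through the differences within pairs. This lets the method travel from the origin to the region of interest in exactly $n$ steps. It also guarantees that every disturbance calls for decreases, which matters because increases are not weighted.

Second, consecutive layers are coupled by a Hadamard matrix of order $m$. One step of length $h$ then forces on the order of $m$ corrections, each of size proportional to $h/\sqrt m$. Thus $r$ need only be of order $\sqrt m$. Adding a layer multiplies both the work and $1/\epsilon$ by about $m$, and this produces the exponent 1.

For the upper bound we cut the run into a few blocks in which the weights are nearly constant. Inside a block, the optimality gaps of a nested family of subproblems decrease lexicographically, and we count the values they can take.

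## Mathematical Statement of the Results

Consider the problem

$$\text{(P)}\qquad \text{Min } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0,$$

with $f$ convex and continuously differentiable. Let $n$ be the number of non-basic variables. A prime denotes transpose, $e_i$ is a unit vector, and $\|\cdot\|$ is the Euclidean or spectral norm.

Given a tableau $T$, the relative costs are $c(x)=\nabla f(x)-T'\nabla f(x)_B$, where the subscript selects the basic components. The *score* of variable $i$ is $-c_i$ if $c_i\le0$, and $c_ix_i$ if $c_i>0$. Let $\sigma(x)$ be the largest score.

The CSM starts from a basic feasible solution $x^1$. On iteration $k$ it stops if $\sigma(x^k)=0$. Otherwise it selects a variable $x_s$ of largest score, breaking ties arbitrarily. It increases $x_s$ if $c_s<0$ and decreases it if $c_s>0$, adjusting only the basic variables. The point $x^{k+1}$ minimizes $f$ on the feasible part of this ray. A pivot is made if a basic variable is driven to zero.

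The *length* of an iteration is the absolute change in $x_s$. An iteration is *free* if the derivative along the ray vanishes at $x^{k+1}$. We write $x^*$ for an optimal point, $\delta(x)=f(x)-f(x^*)$ for the gap, and $c^k=c(x^k)$.

The first lemma follows from the usual descent argument and serves as a benchmark.

**Lemma 1.** Suppose all components of all feasible points with $f(x)\le f(x^1)$ are at most $R$, where $R\ge1$. Suppose the derivative of $f$ along each search ray, as a function of $x_s$, has Lipschitz constant $\Gamma$. Then $\delta\le nR\sigma$ at every iterate, and a free iteration lowers $f$ by at least $c_s^2/(2\Gamma)$. At most $1+2\Gamma n^2R^4/\epsilon$ free iterations begin with $\delta>\epsilon$.

*Proof.* By convexity and $T(x-x^*)=0$, we have $\delta\le\sum_i c_i(x_i-x_i^*)$. At most $n$ terms are nonzero, and each is at most $R\sigma$.

On a free iteration the derivative rises from $-|c_s|$ to $0$ at rate at most $\Gamma$, which gives the stated decrease. Since $|c_s|\ge\sigma/R$, the decrease is at least $\delta^2/(2\Gamma n^2R^4)$. Hence $1/\delta$ grows by at least $1/(2\Gamma n^2R^4)$. No iteration makes $1/\delta$ smaller. Q.E.D.

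We show that the exponent of $\epsilon$ in Lemma 1 cannot be improved even on the following very favorable class.

**The class $\mathcal C(n,\kappa)$.** Its members are the problems

$$\text{Min } g(x)\quad\text{subject to}\quad x+y=\mathbf 1,\quad x\ge0,\quad y\ge0,$$

with $x\in\mathbb R^n$, started at $x^1=0$ with $y$ basic. We require that $g(x)-\frac12\|x\|^2$ be convex on $\mathbb R^n$, that $\nabla g$ have Lipschitz constant $\kappa$, and that $\delta(0)<1/8$.

The last requirement excludes pivots. Indeed $\delta(x)\ge\frac12\|x-x^*\|^2$, so the origin and every iterate lie at distance less than $1/2$ from $x^*$. Hence $\|x^k\|<1$, the vector $y$ stays positive, and $c(x)=\nabla g(x)$.

Let $N(n,\kappa,\epsilon)$ be the largest number of iterations that begin with $\delta>\epsilon$, over all problems in the class and all ways of breaking ties. An iteration that is not free lowers a positive variable to zero, and that variable last left zero on a free iteration. So at least half of any initial segment of the run is free. Lemma 1, with $R=1$ and $\Gamma=\kappa$, gives

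$$N(n,\kappa,\epsilon)\le 2+4\kappa n^2/\epsilon. \tag{1}$$

In particular, every run either stops at $x^*$ or converges to it.

**Theorem 1.** Fix $\kappa>1$, and write $\Lambda=\ln(1/\epsilon)$ and $N=N(n,\kappa,\epsilon)$.

a) There are positive constants $C_1,C_2,\epsilon_0$, depending only on $\kappa$, such that for $\epsilon\le\epsilon_0$ and $7\le n\le1/\epsilon$,

$$C_1\,n\ln(1+\Lambda/n)\le\ln N\le C_2\,n\ln(1+\Lambda/n).$$

b) For each $\alpha<1$ there is a constant $C_3$ such that $N\ge\epsilon^{-\alpha}$ for all sufficiently small $\epsilon$ and all $n\ge C_3\Lambda$.

c) Let $\epsilon\to0$, with $n$ depending on $\epsilon$. If $n/\Lambda\to0$, then $N=\epsilon^{-o(1)}$. If $n/\Lambda\to\infty$ and $n\le\epsilon^{-o(1)}$, then $N=\epsilon^{-1+o(1)}$.

The lower bounds are attained by quadratics with an interior optimum, however ties are broken.

Theorem 1 will be deduced from Theorems 2 and 3.

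## The Construction

Choose $0<\gamma\le1/100$, an integer $L\ge2$, a number $m\in\{1,4,16,\dots\}$, and

$$r\ge40\sqrt m/\gamma^2. \tag{2}$$

**Step 1: the layers.** There are $n=2mL+1$ variables. Each of the layers $1,\dots,L$ consists of $m$ pairs of consecutive variables. Layer $L+1$ consists of $x_n$ alone. The part of a vector $z$ in layer $\ell$ is written $z_{[\ell]}$.

**Step 2: the coupling.** Let $H$ be Sylvester's Hadamard matrix of order $m$. It is symmetric, has entries $\pm1$, and satisfies $H^2=mI$. Put

$$W=\frac1{2\sqrt m}\,H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Then $W$ is symmetric, $\|W\|=1$, and $W$ annihilates every vector that is constant on each pair. Each column has $m$ entries $1/(2\sqrt m)$ and $m$ entries $-1/(2\sqrt m)$, so its squared norm is $1/2$.

Form the block tridiagonal matrix with $L+1$ zero diagonal blocks and with $W$ in each adjacent block. Let $M$ be its leading $n\times n$ submatrix. Then

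$$\|M\|\le2,\qquad \|Me_i\|\le1\quad\text{for all } i.$$

If $s$ is in layer $\ell\ge2$, the vector $v_s=(Me_s)_{[\ell-1]}$ is a column of $W$.

**Step 3: the targets.** Put $w_\ell=r^{-\ell}/n$ and $\theta=w_{L+1}$. Both variables of pair $j$ in layer $\ell$ have the *target*

$$a_i=\Big(1+\frac{j-1}m\Big)w_\ell,\qquad j=1,\dots,m.$$

The last variable has target $a_n=\theta$.

**Step 4: the objective.** With $Q=I+\gamma M$, let

$$g(x)=\tfrac12x'Qx-a'x,\qquad\text{so that}\qquad c(x)=x-a+\gamma Mx. \tag{3}$$

The eigenvalues of $Q$ lie in $[1-2\gamma,1+2\gamma]$, and $\delta(0)\le\|a\|^2\le4/(nr^2)$. Thus $g/(1-2\gamma)$ defines a member of $\mathcal C(n,\kappa)$ whenever $\kappa\ge(1+2\gamma)/(1-2\gamma)$. This rescaling leaves the iterates unchanged and only enlarges the gaps, so we work with $g$ itself.

## Lower Bound Proof

Put $\beta=\gamma^2/15$.

**Theorem 2.** Apply the CSM to (3) on the unit cube, starting at the origin and breaking ties in any way.

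a) If $m\ge4$, at least $(m/2)^{L-1}$ iterations begin with $\delta>\gamma^8\theta^2$.

b) Let $m=1$ and $r=\beta^{-(B+1)}$ for an integer $B\ge2$, a choice that satisfies (2). Then at least $B^{L-2}$ iterations begin with $\delta>\gamma^8\theta^2$. Moreover the run is infinite, and

$$\liminf_{k\to\infty}\delta(x^k)^{1/k}\ge\beta^{\,2/B^{L-2}}.$$

For $B=2$ and fixed $\gamma$, the last bound is $1-O(2^{-n/2})$.

An *$\ell$-decrease* is an iteration that decreases a variable of layer $\ell$. If iteration $t$ is an $\ell$-decrease, let $t^+$ be the first later iteration that decreases a variable of layer $\ell$ or higher. If there is none, put $t^+=\infty$ and $x^\infty=x^*$. The *span* of $t$ is the set of iterations strictly between $t$ and $t^+$. The $(\ell-1)$-decreases in the span of $t$ have disjoint spans, all contained in the span of $t$.

*Proof.* We use Lemmas 2, 3 and 4, which are proved below.

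By Lemma 3, the span of an $\ell$-decrease with $\ell\ge2$ contains more than $m/2$ decreases in layer $\ell-1$. In case b), Lemma 4 shows that it contains at least $B$ of them if $\ell\ge3$. By induction on $\ell\ge2$, the span contains at least $(m/2)^{\ell-1}$ iterations in case a), and at least $B^{\ell-2}$ in case b). It remains to find an $L$-decrease throughout whose span the gap is large.

Let $S$ be the set of the $m$ indices of layer $L$ at which $v_n$ is positive. For $k>n$ put $z=x^k-a$. By Lemma 2,

$$c^k=\gamma\theta Me_n+z+\gamma Mz,\qquad\|\gamma Mz\|\le6\gamma^2\theta.$$

A variable that has not yet been decreased has $z_i\ge0$. So as long as at least half the variables in $S$ have not been decreased,

$$\Big(\sum_{i\in S}(c_i^k)^2\Big)^{1/2}\ge\sqrt{\frac m2}\cdot\frac{\gamma\theta}{2\sqrt m}-6\gamma^2\theta\ge\frac{\gamma\theta}4. \tag{4}$$

The run reaches or converges to $x^*$, where $c=0$. Hence an $L$-decrease must occur. Let $t$ be the first one.

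In case a), only one variable of layer $L$ is decreased before iteration $t^+$. Thus (4) holds throughout the span of $t$. By (6) below, $\delta\ge\gamma^2\theta^2/40>\gamma^8\theta^2$ there.

In case b), (4) holds at $x^t$, and $S$ has one element. By (5), that variable has score at least $\gamma\theta w_L/8$. Again by (5), iteration $t$ has length at least $\gamma\theta/20$. Lemma 4 gives $\|c(x^{t^+})\|\ge\gamma^3\theta/60$, so

$$\delta(x^{t^+})\ge\gamma^6\theta^2/9000>\gamma^8\theta^2.$$

The gap is at least this large throughout the span of $t$.

For the last assertion, let $\ell\ge L$ be the highest layer in which a decrease ever occurs. By Lemma 4 the $\ell$-decreases form an infinite sequence $t_1<t_2<\cdots$, with $t_{j+1}=t_j^+$ and with lengths $h_j\ge\beta^{j-1}h_1$. Also $t_{j+1}-t_j>B^{L-2}$. Given $k$, take $j=1+\lceil k/B^{L-2}\rceil$. Then $t_j\ge k$, and (6) gives

$$\delta(x^k)\ge\delta(x^{t_j})\ge\tfrac25h_1^2\,\beta^{2\lceil k/B^{L-2}\rceil}.$$

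Taking $k$th roots completes the proof. Q.E.D.

**Lemma 2.** The first $n$ iterations are increases, $x^{n+1}=a$, and $c(a)=\gamma\theta Me_n$. The point $x^*$ and every $x^k$ with $k>n$ satisfy $\|x-a\|\le3\gamma\theta$ and

$$\tfrac12w_\ell\le x_i\le\tfrac52w_\ell\qquad\text{for } i \text{ in layer } \ell. \tag{5}$$

Each iteration replaces $x_s$ by $x_s-c_s$. Finally, $c(x^*)=0$ and

$$\delta(x)\ge\tfrac25\|c(x)\|^2. \tag{6}$$

*Proof.* Order the pairs by decreasing target. The targets of different pairs are distinct and exceed $\theta$. Suppose an initial segment of the pairs is at its targets and all other variables are zero. Then $Mx=0$ and $c=x-a$.

Let the next pair lie in layer $\ell$ and have target $\bar a$. Its two members have score $\bar a$, and all other scores are smaller. One member, say $x_p$, is therefore raised to $\bar a$. Now $c=x-a+\gamma\bar aMe_p$. Apart from $x_p$, whose score is now zero, only the adjacent layers are affected. The scores in layer $\ell-1$ are at most $\gamma\bar a/2$. Those in layer $\ell+1$ are at most $2w_{\ell+1}+\gamma\bar a/2<\bar a$. So the partner of $x_p$ is raised to $\bar a$ next.

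By induction all pairs reach their targets. Then $c=-\theta e_n$, and $x_n$ is raised to $\theta$. Thus $x^{n+1}=a$ and $c(a)=\gamma Ma=\gamma\theta Me_n$.

If $z\in\mathbb R^n$ and $g(a+z)\le g(a)$, then

$$0\ge-\gamma\theta\|z\|+\tfrac12(1-2\gamma)\|z\|^2,$$

so $\|z\|\le3\gamma\theta$. Since $w_\ell\le a_i<2w_\ell$ and $\theta\le w_\ell$, (5) follows. In particular this whole level set lies in the interior of the cube. So every later line search reaches the unconstrained minimum on its line, which is $x_s-c_s$ because $Q_{ss}=1$. For the same reason $c(x^*)=0$. Hence $\delta=\frac12c'Q^{-1}c$, which implies (6). Q.E.D.

**Lemma 3.** Suppose iteration $t$ decreases the variable $x_s$ of layer $\ell\ge2$ by $h$. For $t<k\le t^+$ put $z^k=x^k-x^{t+1}$, and let $z=z^{t^+}$. Then $c_i^t\ge-\gamma^2h$ for all $i$, and

$$\|z^k\|\le3\gamma h, \tag{7}$$

$$\sigma(x^{t^+})\le13w_\ell h, \tag{8}$$

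$$\|z_{[\ell-1]}-\gamma hv_s\|\le8\gamma^2h. \tag{9}$$

More than $m/2$ variables of layer $\ell-1$ have $z_i<-\gamma h/(4\sqrt m)$, and so are decreased in the span of $t$.

*Proof.* For a point $x$ satisfying (5), define $\rho(x)$ to have components $c_i(x)$ in the layers below $\ell$, and $\min\{c_i(x),0\}$ in the others. In layer $j<\ell$ we have $|\rho_i|\le2\sigma/w_j$, and elsewhere $|\rho_i|\le\sigma$. Therefore

$$\|\rho\|^2\le\sigma^2\Big(8m\sum_{j<\ell}w_j^{-2}+n\Big)\le\frac{9m\sigma^2}{w_{\ell-1}^2}.$$

Together with (2), this shows that

$$\sigma(x)\le13w_\ell h\quad\text{implies}\quad\|\rho(x)\|\le39\sqrt m\,h/r\le\gamma^2h. \tag{10}$$

We have $c_s^t=h$ and $\sigma(x^t)=hx_s^t\le\frac52w_\ell h$. So (10) applies at $x^t$, which proves the first assertion.

Next observe that

$$c^k=c^t-he_s-\gamma hMe_s+Qz^k. \tag{11}$$

By the definition of $t^+$, the vector $z^k$ is nonnegative in layers $\ell$ and higher. Hence

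$$(c^t-he_s)'z^k\ge\rho(x^t)'z^k\ge-\gamma^2h\|z^k\|.$$

Since the objective never rises,

$$0\ge g(x^k)-g(x^{t+1})\ge-(\gamma+\gamma^2)h\|z^k\|+\tfrac12(1-2\gamma)\|z^k\|^2.$$

This proves (7).

If $t^+=\infty$, then (8) is trivial. Otherwise let $x_i$ be the variable decreased on iteration $t^+$. By (11) and (7), $c_i^{t^+}\le c_i^t+5\gamma h$. By (5), $x_i^{t^+}$ is at most $5x_i^t$ and at most $\frac52w_\ell$. Thus

$$\sigma(x^{t^+})\le5\sigma(x^t)+\tfrac{25}2\gamma w_\ell h\le\tfrac{25}2(1+\gamma)w_\ell h,$$

which proves (8).

So (10) applies at $x^{t^+}$ as well. Restricting (11) to layer $\ell-1$ gives

$$z_{[\ell-1]}-\gamma hv_s=\big(c^{t^+}-c^t-\gamma Mz\big)_{[\ell-1]}.$$

The right side has norm at most $\gamma^2h+\gamma^2h+6\gamma^2h$, which is (9).

Finally, $\gamma hv_s$ has $m$ entries equal to $-\gamma h/(2\sqrt m)$. Each of these at which $z_i\ge-\gamma h/(4\sqrt m)$ contributes at least $\gamma^2h^2/(16m)$ to the square of the left side of (9). There are therefore at most $1024\gamma^2m<m/2$ such entries. Q.E.D.

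**Lemma 4.** In Lemma 3 let $m=1$. Then $t^+$ is finite, and

$$c_s(x^{t^+})\ge\gamma^2h/3,\qquad\sigma(x^{t^+})\ge\gamma^2w_\ell h/6. \tag{12}$$

If $t^+$ is again an $\ell$-decrease, its length is at least $\beta h$. If $\ell\ge3$ and $r=\beta^{-(B+1)}$, the span of $t$ contains at least $B$ decreases in layer $\ell-1$.

*Proof.* Suppose $i$ lies in layer $\ell+1$ and $M_{is}<0$, so that $M_{is}=-1/2$. As long as $z_i^k=0$, equation (11) and Lemma 3 give

$$c_i^k\ge-\gamma^2h+\gamma h/2-3\gamma^2h>0.$$

So $x_i$ is never increased in the span of $t$. It is not decreased there either, and hence $z_i=0$. It follows that $M_{si}z_i\ge0$ for every $i$ in layer $\ell+1$, if that layer exists. Also $z_s\ge0$. By (11) and (9),

$$c_s(x^{t^+})=(Qz)_s\ge\gamma\,v_s'z_{[\ell-1]}\ge\gamma\Big(\frac{\gamma h}2-\frac{8\gamma^2h}{\sqrt2}\Big)\ge\frac{\gamma^2h}3.$$

Since $c(x^*)=0$, this shows that $t^+$ is finite. By (5) we obtain the second inequality in (12). By (5) again, an $\ell$-decrease with this score has length at least $\gamma^2h/15=\beta h$.

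Now let $\ell\ge3$, and let $h_1,\dots,h_J$ be the lengths, in order, of the $(\ell-1)$-decreases in the span of $t$. Lemma 3 gives $\sum_jh_j\ge\gamma h/4$. What was just proved, applied in layer $\ell-1$, gives $h_{j+1}\ge\beta h_j$.

The span of the last of these decreases ends at $t^+$. So (12) for that decrease and (8) for $t$ give

$$\gamma^2w_{\ell-1}h_J/6\le13w_\ell h,\qquad\text{that is,}\qquad h_J\le\frac{78h}{\gamma^2r}.$$

Therefore

$$\frac{\gamma h}4\le\sum_jh_j\le2\beta^{1-J}h_J\le\frac{11\,\beta^{-J}h}r.$$

Thus $\beta^{-J}\ge\gamma r/44\ge\beta r=\beta^{-B}$, and $J\ge B$. Q.E.D.

## Upper Bound Proof

**Theorem 3.** For each $\kappa\ge1$ there is a constant $C$ such that, for all $n\ge1$ and $\Lambda=\ln(1/\epsilon)\ge1$,

$$N(n,\kappa,\epsilon)\le(2+\Lambda/n)^{Cn}.$$

*Proof.* Fix a run on a problem in $\mathcal C(n,\kappa)$. We consider only the iterations that end with $\delta>\epsilon$, which omits at most one of those counted by $N$. On each of them $\sigma\ge\delta/n>\epsilon/n$.

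Consider a decrease of length $h$ that lowers $g$ by $D$. Strong convexity gives $h\le c_s$. At distance $\zeta\le h$ along the ray, the rate of descent is nonnegative and at least $c_s-\kappa\zeta$. Hence

$$D\ge\int_0^{h/\kappa}(c_s-\kappa\zeta)\,d\zeta\ge\frac{c_sh}{2\kappa}=\frac\sigma{2\kappa}\cdot\frac h{x_s}\ge\frac\delta{2\kappa n}\cdot\frac h{x_s}.$$

The gap stays between $\epsilon$ and $1$, so the ratios $h/x_s$ of all the decreases sum to at most $2\kappa n\Lambda$.

Mark an iteration when it brings the sum of these ratios since the previous mark above $1/2$. There are at most $4\kappa n\Lambda$ marks, and they cut the remaining iterations into *stretches*. Within a stretch no variable falls below half of any of its earlier values, and every iteration is free. A decrease in a stretch therefore has $c_s\le\kappa h\le\kappa$, so that

$$x_s=\sigma/c_s>\epsilon/(\kappa n).$$

Let $\eta$ be the largest power of two not exceeding $\epsilon/(\kappa n)$. At each point of a stretch, let $\omega_i$ be the least power of two that is at least $\eta$ and at least every value taken by $x_i$ so far in the stretch. Then $\omega_i$ is nondecreasing and lies in $[\eta,1]$. Mark also the iterations that change some $\omega_i$. The marks now cut the run into at most

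$$Z=(4\kappa n\Lambda+1)\big(n\log_2(1/\eta)+1\big)$$

*blocks*, some possibly empty.

The $\omega_i$ are constant in a block. If $x_i$ is decreased in the block, then $\omega_i>\eta$. So $x_i$ exceeded $\omega_i/2$ at some point of the stretch no later than the start of the block. Consequently

$$\omega_i/4\le x_i\le\omega_i\quad\text{throughout the block.} \tag{13}$$

By Lemma 5 below, each block has at most

$$U=(17\kappa)^{n+1}e^{3n}\binom{Y+n+1}{n+1}$$

iterations, where $Y=\lfloor1+\ln(2\kappa n^2/\epsilon^2)\rfloor$. Thus $N\le Z(U+1)$.

The logarithm of the binomial coefficient is at most $(n+1)\ln\big(e(1+Y/(n+1))\big)$, and $Y/(n+1)\le2\Lambda/n+O_\kappa(1)$. Also $\ln Z=O_\kappa(\ln2n+\ln\Lambda)$, and $\ln\Lambda\le n\ln(1+\Lambda/n)$. The theorem follows. Q.E.D.

**Lemma 5.** A block contains at most $U$ iterations.

*Proof.* Define the *moves* of the block as follows. Each $e_i$ is a move of weight $1$. If $x_i$ is decreased in the block, then $-e_i$ is a move of weight $\omega_i$. Write $\omega(d)$ for the weight of a move $d$, and $p_d=\max\{-c'd,0\}$ for its rate of descent. By (13), $\sigma\ge\omega(d)p_d/4$ for every move, while $\sigma\le\omega(d)p_d$ for the move selected.

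Let $\nu_1>\dots>\nu_G$ be the distinct weights, so that $G\le n+1$. Put

$$K_j=\sum_{d:\ \omega(d)\ge\nu_j}\big(\nu_j/\omega(d)\big)^2\ge1,\qquad q_j=\lceil16\kappa K_j\rceil.$$

There are at most $2n$ moves, and the weights are powers of two. Hence $\sum_jK_j\le\frac43\cdot2n\le3n$. Since $q_j\le17\kappa e^{K_j}$,

$$\prod_jq_j\le(17\kappa)^{n+1}e^{3n}. \tag{14}$$

Let $V_j$ be the convex cone generated by the moves of weight at least $\nu_j$, and define

$$E_j(x)=g(x)-\min\{g(x+z):z\in V_j,\ x+z\in[0,1]^n\}.$$

Then $0\le E_1\le\dots\le E_G\le\delta<1$. The cone $V_j$ is a product of lines and half-lines, so strong convexity gives

$$E_j(x)\le\max_{z\in V_j}\Big(-c'z-\tfrac12\|z\|^2\Big)=\tfrac12\sum_{d:\ \omega(d)\ge\nu_j}p_d^2.$$

Suppose an iteration goes from $x$ to $\tilde x$ by a move of weight $\nu_j$, and lowers $g$ by $D$. It is free, so by Lemma 1,

$$D\ge c_s^2/(2\kappa)\ge\tau,\qquad\text{where }\tau=\epsilon^2/(2\kappa n^2).$$

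Every move has $p_d\le4|c_s|\nu_j/\omega(d)$. Hence $E_j(x)\le8K_jc_s^2\le q_jD$. For $i\ge j$ we have $\tilde x+V_i\subset x+V_i$, so $E_i(\tilde x)\le E_i(x)-D$. In particular,

$$E_j(x)\ge\tau,\qquad E_j(\tilde x)\le(1-1/q_j)E_j(x). \tag{15}$$

Put $\xi_i=\ln\max\{1,eE_i/\tau\}$ and $\lambda_i=\lfloor q_i\xi_i\rfloor$. By (15), $\xi_j$ is at least $1$ before the iteration and falls by at least $1/q_j$. So $\lambda_j$ falls by at least one, while no $\lambda_i$ with $i>j$ rises. The vector $(\lambda_G,\dots,\lambda_1)$ therefore decreases lexicographically on every iteration, and it never repeats.

The integers $\lfloor\xi_1\rfloor\le\dots\le\lfloor\xi_G\rfloor$ lie between $0$ and $Y$, so they can be chosen in at most $\binom{Y+G}G$ ways. For each choice, $\lambda_i$ has $q_i$ possible values. The bound now follows from (14). Q.E.D.

*Proof of Theorem 1.* Fix $0<\gamma\le1/100$ with $(1+2\gamma)/(1-2\gamma)\le\kappa$.

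An example can be padded to any larger dimension $n$ by adding terms $\frac12(x_i-1/(10n))^2$ in new variables. The padded problem is still in the class and has an interior optimum. Each new variable is moved at most once, and the remaining iterations form a run of the original example. So the lower bounds of Theorem 2 on the number of iterations persist.

a) If $n\le\Lambda$, the upper bound follows from Theorem 3. If $\Lambda<n\le1/\epsilon$, then (1) gives $\ln N=O_\kappa(\Lambda)$, while $n\ln(1+\Lambda/n)\ge\Lambda\ln2$.

For the lower bound use Theorem 2b), in which $\theta=\beta^{(B+1)(L+1)}/(2L+1)$. There is a constant $C_0$, depending only on $\gamma$, such that $\gamma^8\theta^2\ge e^{-C_0LB}$. For $n\ge7$ and $\Lambda\ge6C_0$, take

$$L=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\Big\lfloor\frac\Lambda{2C_0}\Big\rfloor\Big\}\ge3,\qquad B=\Big\lfloor\frac\Lambda{C_0L}\Big\rfloor\ge2.$$

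Then $\gamma^8\theta^2\ge\epsilon$, so $\ln N\ge(L-2)\ln B\ge\frac13L\ln B$.

If $n\le\Lambda$, then $L=\Omega(n)$ and $\ln B=\Omega(\ln(1+\Lambda/n))$. If $n>\Lambda$, then $L\ln B=\Omega(\Lambda)$ and $\Lambda\ge n\ln(1+\Lambda/n)$. The implied constants depend only on $\gamma$.

b) Use Theorem 2a) with $r=40\sqrt m/\gamma^2$. The ratio

$$\alpha_m=\frac{\ln(m/2)}{2\ln r}=\frac{\ln m-\ln2}{\ln m+2\ln(40/\gamma^2)}$$

tends to $1$ as $m\to\infty$. Fix $m\ge4$ with $\alpha_m>\alpha$, and take the largest $L$ for which $\gamma^8\theta^2\ge\epsilon$. Then $L=(1+o(1))\Lambda/(2\ln r)$ as $\epsilon\to0$. The example has $2mL+1=O(\Lambda)$ variables, and it needs at least $(m/2)^{L-1}=\epsilon^{-\alpha_m+o(1)}$ iterations.

c) If $n/\Lambda\to0$, then $n\ln(2+\Lambda/n)=o(\Lambda)$, and Theorem 3 applies. The second statement follows from b) and (1). Q.E.D.

## Some Remarks

a) The criterion that Zangwill set aside is fast on all of $\mathcal C(n,\kappa)$. Under it, $|c_s|$ is the largest rate of descent among the feasible coordinate directions, so strong convexity gives $\delta\le nc_s^2/2$. A free iteration then multiplies $\delta$ by at most $1-1/(\kappa n)$, and at least half the iterations are free. Hence $2+2\kappa n\Lambda$ iterations suffice. This is essentially the argument of [4]. With $n$ about $\Lambda^2$, the unweighted criterion needs $O(\log^3(1/\epsilon))$ iterations, while the weighted one can need $\epsilon^{-1+o(1)}$.

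b) The same runs occur when the objective is a squared Euclidean distance. Write $Q/(1-2\gamma)=I+F^2$ with $F$ symmetric, so that $\|F\|^2\le4\gamma/(1-2\gamma)$. Consider

$$\text{Min }\ \tfrac12\Big\|x-\frac a{1-2\gamma}\Big\|^2+\tfrac12\|y-\mathbf 1\|^2\quad\text{subject to}\quad Fx+y=\mathbf 1,\quad x\ge0,\quad y\ge0,$$

started at $x=0$. Eliminating $y$ gives $g/(1-2\gamma)$ plus a constant, and $y>0$ on the initial level set. So Theorem 2 applies to this projection problem as well.

c) The lower bounds apply to any family of problems (P) that contains the examples. For instance, no bound of the form $C(\kappa)\,n^{O(1)}\epsilon^{-\alpha}$ with $\alpha<1$ holds for the CSM on such a family, even if only free iterations are counted. Theorem 3, in contrast, is proved only for the pivot-free class. When $n$ is a fixed multiple of $\Lambda$, Theorem 1 determines the exponent of $1/\epsilon$ only to within constant factors.

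d) The optimal values in the examples range over many orders of magnitude. Some such feature is necessary. If in a run on $\mathcal C(n,\kappa)$ all variables stay above $\omega$ from some point on, then $\delta\le nc_s^2/(2\omega^2)$ from that point on, and $O(\kappa n\Lambda/\omega^2)$ further iterations suffice.

## An Example

Take $m=1$, $\gamma=1/100$ and $B=2$, so that $r=150000^3$. Call the two variables of layer $\ell$ by the names $p_\ell,q_\ell$, and call the last variable $u$. Put $d_\ell=p_\ell-q_\ell$, $d_{L+1}=u$ and $\mu=1/200$. Up to a constant, the objective is

$$\tfrac12\sum_{\ell=1}^L\big[(p_\ell-w_\ell)^2+(q_\ell-w_\ell)^2\big]+\tfrac12(u-\theta)^2+\mu\sum_{\ell=1}^Ld_\ell d_{\ell+1}.$$

For $L=2$, the first five iterations bring the variables to their targets. The next few are shown below, with relative costs in units of $\theta$. The tie on iteration 7 is broken in favor of $u$.

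| $k$ | $p_1$ | $q_1$ | $p_2$ | $q_2$ | $u$ | Action |
|---|---|---|---|---|---|---|
| 6 | $0$ | $0$ | $\mu$ | $-\mu$ | $0$ | increase $q_2$ |
| 7 | $-\mu^2$ | $\mu^2$ | $\mu$ | $0$ | $-\mu^2$ | increase $u$ |
| 8 | $-\mu^2$ | $\mu^2$ | $\mu+\mu^3$ | $-\mu^3$ | $0$ | increase $p_1$ |
| 9 | $0$ | $\mu^2$ | $\mu+2\mu^3$ | $-2\mu^3$ | $0$ | increase $q_2$ |

On each of iterations 7, 8 and 9, a single decrease of $p_2$ would remove nearly the whole gap. The method passes it over because its score is only about $\mu\theta w_2$.

For $L=100$ there are 201 variables, the Hessian is banded, and its condition number is below $1.05$. By Theorem 2b), the CSM needs at least $2^{98}>3\times10^{29}$ iterations to bring the gap down to $10^{-3158}$. By Remark a), the unweighted criterion needs fewer than $3.1\times10^6$. This accuracy is far beyond practical needs; the constants were chosen to keep the proofs short and have not been optimized.
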